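# Bandits with Knapsacks: the Four Local Regret Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandits with Knapsacks (BwK) has worst-case regret of order $\sqrt T$, and logarithmic regret is known when its linear relaxation is non-degenerate. We give a classification that covers degenerate instances too. Fix an instance with any number of arms and resources, budgets linear in $T$, and sufficiently random consumption, and perturb its parameters by at most $\varepsilon\ge (\log T)/\sqrt T$. Up to logarithmic factors, the minimax regret against the optimal dynamic policy is one of
$$1,\qquad \varepsilon\sqrt T,\qquad \min\{\varepsilon^2T,\sqrt{\varepsilon T}\},\qquad \sqrt T .$$
The rate is determined by the ties of the linear relaxation at nearby budgets. For the perturbations that optimal play cannot detect, we obtain a trichotomy: regret is polylogarithmic, $T^{1/4}$, or $\sqrt T$. One polynomial-time algorithm attains all these rates without knowing the instance or $\varepsilon$.

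## 1 Introduction

We study how the difficulty of a budget-constrained bandit problem depends on the problem instance. Such problems arise when a seller learns prices with a finite stock, or when an ad platform learns click rates while the advertisers' budgets run down.

The standard model is *Bandits with Knapsacks* (BwK) [3]. In each of $T$ rounds an algorithm pulls one of $K$ arms. It observes a random reward and a random consumption of $d$ resources, and it stops once some budget is exceeded. We take budgets proportional to $T$. The benchmark $\mathrm{OPT_{DP}}$ is the expected reward of the best dynamic policy that knows the instance. The worst-case regret is $\tilde\Theta(\sqrt T)$.

Without resources, regret is logarithmic near an instance with a unique best arm, and of order $\sqrt T$ near a tie. Sankararaman and Slivkins [13] set out to obtain such a characterization for BwK, measuring hardness by the regret on small perturbations of an instance. There are two obstacles. First, a degenerate linear relaxation (LP) can exceed $\mathrm{OPT_{DP}}$ by $\Omega(\sqrt T)$, and then it cannot certify any smaller rate. Second, random consumption moves the remaining budget, so ties that occur only at *nearby* budgets matter.

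We prove three results, under a mild randomness condition on consumption (Assumption 2.1).

**1.** We determine the minimax regret over the $\varepsilon$-perturbations of an instance, for every $\varepsilon$ from $(\log T)/\sqrt T$ to a small constant. Call an arm a *reserve arm* if no optimal LP solution uses it.

| Type | Optimal LP solution | Regret, up to logarithms |
|---|---|---|
| stable | unique at all nearby budgets | $1$ |
| weakly fragile | unique; nearby ties exist, none involves a reserve arm | $\varepsilon\sqrt T$ |
| strongly fragile | unique; nearby ties involve a reserve arm | $\min\{\varepsilon^2T,\sqrt{\varepsilon T}\}$ |
| tied | not unique | $\sqrt T$ |

**2.** Playing an optimal LP solution reveals its arms to accuracy about $T^{-1/2}$, and reveals nothing about reserve arms. Over the corresponding neighborhood, regret is polylogarithmic, $\tilde\Theta(T^{1/4})$, or $\tilde\Theta(\sqrt T)$. The exponent $1/4$ occurs already with one resource.

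**3.** A single algorithm attains all these rates. Its only inputs are $K$, $T$ and the budgets.

The main tool is a sharper benchmark. We identify pulls that every good policy must make sooner or later, make them first, and apply the linear relaxation only to what remains.

**Related work.** Worst-case optimal algorithms for BwK appear in [3, 1]. In [13], logarithmic regret is proved against the best fixed distribution, for one resource and an optimum supported on one non-null arm. That paper also states $\Omega(\sqrt T)$ lower bounds and interprets them as showing that both conditions are essentially necessary. This interpretation cannot hold in general: stable instances are generic for every $d$, and they include mixed optima. We do not rely on those lower bounds.

Flajolet and Jaillet [7], Li, Sun and Ye [12], and Kumar and Kleinberg [11] obtain logarithmic regret with several stochastic resources under non-degeneracy conditions. Instances with a unique non-degenerate optimum form a proper subset of our stable type. These papers compete with the LP value. In a related contextual model, Chen et al. [6] show that degeneracy forces an $\Omega(\sqrt T)$ gap to this value.

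When distributions are known, revenue management has results that tolerate degeneracy [5, 14, 15] or compete with the dynamic program directly [16, 17]. We borrow several ideas. Taking an action that the hindsight optimum also takes is the principle of Vera and Banerjee [14]. Our last stage combines the optimistic LP of Agrawal and Devanur [1] with re-solving and self-adjusting control [10, 9]. Its analysis uses variants of the LP-gap and confidence sums of [13]. Smoothing the LP by the consumption noise is related to the benchmark of [17]. The classification is similar in spirit to the one for partial monitoring [4].

**Map of the paper.** Section 3 states the classification and proves the upper bounds. Section 4 proves the lower bounds. Examples and two LP lemmas are in the appendices.

## 2 Preliminaries

There are $K$ arms, $T$ rounds and $d$ resources; time is not counted as a resource. The budget vector is $B=bT$ with $b>0$. Each pull of arm $a$ yields an independent outcome in $[0,1]^{1+d}$, with mean reward $r(a)$ and mean consumption vector $c(a)$. One known arm, the *null arm*, always has outcome $0$.

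Play ends after $T$ rounds or after the first round in which a budget is exceeded. The total reward is $\mathrm{REW}$, and
$$\mathrm{Reg}=\mathrm{OPT_{DP}}-\mathbb E[\mathrm{REW}].$$
Our upper bounds also hold against the best fixed distribution, which is a weaker benchmark.

**Notation.** Let $L=\ln T$, and let $|\cdot|$ be the $\ell_1$-norm. We extend $r$ and $c$ linearly to vectors indexed by arms. We fix a *base instance* $\mathcal I_0$ with $b_0\in(0,1]^d$, and mark its quantities with the subscript $0$. Constants may depend on $\mathcal I_0$, but not on $T$, the perturbation, or its size. We assume that $T$ exceeds such a constant.

**Linear relaxation.** For a *rate* $u\in\mathbb R^d_+$, let
$$v(u)=\max\{r(x): x\text{ a distribution over arms},\ c(x)\le u\},$$
and let $\mathrm{Sol}(u)$ be the set of maximizers. A *plan* for budget $Q$ and $\tau$ rounds is a vector $\tau x$ with $x$ feasible for $Q/\tau$. A *dual* is a pair $(\omega,\lambda)$ with $\lambda\ge0$ and $\omega+\lambda\cdot c(a)\ge r(a)$ for all $a$. The value $v(u)$ is the minimum of $\omega+\lambda\cdot u$ over duals. We use two standard facts.

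**(F1)** Suppose all coordinates of the rates are bounded away from $0$. Then optimal duals are $O(1)$, because the null arm forces $\omega\ge0$. Moreover, changing $r,c,u$ by $\delta$ changes the value by $O(\delta)$, because feasibility is restored by moving weight $O(\delta)$ to the null arm. The second statement allows rewards in $[-1,1]$.

**(F2)** (Hoffman [8].) For all rates $u$ and distributions $x$,
$$\mathrm{dist}(x,\mathrm{Sol}_0(u))=O\big((v_0(u)-r_0(x))_++|(c_0(x)-u)_+|\big).$$

**Perturbations.** A non-null arm is a *reserve arm* if it has weight $0$ throughout $\mathrm{Sol}_0(b_0)$. For $\varepsilon\le\eta$, an *$(\varepsilon,\eta)$-perturbation* of $\mathcal I_0$ changes each mean of a reserve arm by at most $\eta$. It changes every other mean, and every $b_j$, by at most $\varepsilon$. The case $\eta=\varepsilon$ is the notion in [13], except that we let budgets move too, which amounts to rescaling consumption.

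Suppose $\mathrm{Sol}_0(b_0)=\{x^*\}$, and let $J$ be the set of resources that are binding at $x^*$. Fix a constant $\sigma>0$. An instance is *noisy* if
$$\sum_{a\in\mathrm{supp}(x^*)}\mathrm{Cov}\big(\text{consumption of the resources in $J$ by arm } a\big)\succeq\sigma^2\,\mathrm{Id}.$$
If $\mathrm{Sol}_0(b_0)$ is not a singleton, every instance counts as noisy.

**Assumption 2.1.** $\mathcal I_0$ is noisy, and $0<r_0(a)<1$ for each non-null arm $a$.

The *local minimax regret* is
$$R_T(\varepsilon,\eta)=\inf_{\text{algorithms}}\ \sup_{\text{noisy }(\varepsilon,\eta)\text{-perturbations}}\mathrm{Reg}.$$
The algorithms in this infimum may know $\mathcal I_0$, $\varepsilon$ and $\eta$.

**Algorithm CommitUcb.** Let $\theta=L^{-1/4}$ and $\kappa=\min_j b_j/(16K)$. Let $v^a(u)$ be the LP value when the reward of arm $a$, possibly the null arm, is lowered by $\theta$. There are three stages.

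1. *Warm-up.* Pull each arm $\lceil L^2\rceil$ times. Define $\hat v$ and $\hat v^a$ using these sample means.

2. *Commit.* Let $\tau$ be the number of remaining rounds, and $u$ the remaining budget divided by $\tau$. While $\tau\ge L^3$, $\min_ju_j\ge\kappa$, and some arm $a$ satisfies
$$\hat v(u)-\hat v^a(u)\ge \theta/(2K),\tag{1}$$
pull such an arm and update $\tau,u$. Let $\tau^\circ,u^\circ$ be the final values.

3. *Finish.* Set $w_1=u^\circ$ and $m=\max\{0,\tau^\circ-\lceil L^3\rceil\}$. For $s=1,\dots,m$, let the distribution $x_s$ maximize $r^+_s(x)$ subject to $c^-_s(x)\le w_s$ (use the null arm if this is infeasible). Pull an arm drawn from $x_s$, observe its consumption $o_s$, and set
$$w_{s+1}=w_s-\frac{o_s-c_s^-(x_s)}{\tau^\circ-s}.\tag{2}$$
Afterwards, pull the null arm.

In the last stage, $\mathrm{rad}_s(a)=\sqrt{6L/k}$ if arm $a$ has been pulled $k$ times so far. The bounds $r_s^+(a)$ and $c_s^-(a)$ are the sample means, shifted up and down by $\mathrm{rad}_s(a)$ and clipped to $[0,1]$. For the null arm all three are $0$. The algorithm solves $O(K)$ linear programs per round.

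## 3 Local regret bounds

**Definition 3.1.** The base instance is *tied* if $\mathrm{Sol}_0(b_0)$ is not a singleton. It is *stable* if $\mathrm{Sol}_0(u)$ is a singleton for all $u$ in a neighborhood of $b_0$. Otherwise it is *fragile*. A fragile instance is *strongly fragile* if, for rates $u$ arbitrarily close to $b_0$, two elements of $\mathrm{Sol}_0(u)$ differ on a reserve arm. Otherwise it is *weakly fragile*.

All four types occur (Appendix A). From now on, $L/\sqrt T\le\varepsilon\le\eta\le\varepsilon_0$, where $\varepsilon_0>0$ is a small constant depending on $\mathcal I_0$.

**Theorem 3.2 (classification).** Under Assumption 2.1, $\ \Omega(\rho)-O(L)\le R_T(\varepsilon,\eta)\le O(L^4\rho)$, where
$$\rho=\begin{cases}1&\text{if $\mathcal I_0$ is stable},\\ \varepsilon\sqrt T&\text{if $\mathcal I_0$ is weakly fragile},\\ \min\{\eta\varepsilon T,\sqrt{\varepsilon T}\}&\text{if $\mathcal I_0$ is strongly fragile},\\ \sqrt T&\text{if $\mathcal I_0$ is tied}.\end{cases}$$
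CommitUcb attains the upper bound.

Three choices of radii are of particular interest.

- For $\varepsilon=\eta=L/\sqrt T$, essentially the scale of [13], regret is polylogarithmic if and only if the LP optimum is unique.
- For $\varepsilon=L/\sqrt T$ and $\eta=\varepsilon_0$, regret is $\tilde\Theta(\sqrt T)$ for tied instances, $\tilde\Theta(T^{1/4})$ for strongly fragile ones, and polylogarithmic for the rest.
- For $\varepsilon=\eta=\varepsilon_0$, regret is polylogarithmic for stable instances and $\tilde\Theta(\sqrt T)$ for the rest.

The lower bound is Theorem 4.1. The upper bound follows from the next theorem, in which only part (iv) needs noise.

**Theorem 3.3.** CommitUcb has the following guarantees. In (ii)–(iv) it runs on an $(\varepsilon,\eta)$-perturbation $\mathcal I$ of $\mathcal I_0$.

(i) On every instance, $\mathrm{Reg}=O(\sqrt{TL^3})$, with a constant depending only on $K$, $d$ and $\min_jb_j$.

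(ii) If $\mathcal I_0$ is stable, then $\mathrm{Reg}=O(L^3)$.

(iii) If $\mathcal I_0$ is fragile, then $\mathrm{Reg}=O(\sqrt{\varepsilon TL^3})$.

(iv) If $\mathcal I_0$ is fragile and $\mathcal I$ is noisy, then $\mathrm{Reg}=O(\eta\varepsilon T+L^4\varepsilon\sqrt T)$. The term $\eta\varepsilon T$ can be dropped if $\mathcal I_0$ is weakly fragile.

### 3.1 Basic analysis: proof of Theorem 3.3(i)

Constants in this subsection depend only on $K$, $d$ and $\min_jb_j$.

For each arm, draw a *stack* of $T$ outcomes in advance. Successive pulls read the stack in order. The warm-up uses separate samples. For a vector $N$ of counts, let $S(N)$ be the total consumption in the first $N_a$ entries of each stack $a$, and let $M(N)=S(N)-c(N)$.

For the analysis, let the algorithm run for all $T$ rounds. We will see that it exceeds no budget on the *clean event*, which has two parts.

**(E1)** In each stack and each warm-up sample, the sum of any $k$ consecutive entries is within $\sqrt{3kL}$ of its mean, in every coordinate.

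**(E2)** We have $\sum_{s,a}x_s(a)\,\mathrm{rad}_s(a)^2=O(L^2)$. Also, for all $s\le m$,
$$\Big|\sum_{i\le s}\frac{o_i-c(x_i)}{\tau^\circ-i}\Big|=O\big(\sqrt{L/(\tau^\circ-s)}\big).$$

Under (E1) the confidence bounds are valid, and
$$|M(N)-M(N')|=O\big(\sqrt{L\,|N-N'|}\big)\quad\text{for all }N,N'.\tag{3}$$

The clean event has probability $1-O(T^{-3})$. Indeed, (E1) and the second part of (E2) follow from the Azuma–Hoeffding inequality. For the first part, let $Y_s\in[0,1]$ be the squared radius of the pulled arm. Then $\sum_s Y_s=O(L^2)$ surely, and $\exp\sum_s(\frac12\mathbb E[Y_s\mid\text{past}]-Y_s)$ is a supermartingale. Every quantity whose expectation we take over the complement of the clean event is $O(T)$, so the complement contributes $O(1)$.

Let $T'=T-O(L^2)$ and $B'=B-O(L^2)$ be the time and budget left after the warm-up. In state $t$ of the commit stage, let $N_t$ count the pulls made in this stage so far, and let $\tau_t,u_t$ be the current values of $\tau,u$. Let $N^\circ$ be the final counts. The conditions of the loop ensure that $\min_j u^\circ_j\ge\kappa/2$ surely. Define the *effective budget*
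$$\xi=B'-M(N^\circ).$$
Then $\xi-c(N^\circ)=\tau^\circ u^\circ$. By (3), on the clean event,
$$|\xi-c(N_t)-\tau_tu_t|=O(\sqrt{L\tau_t}).\tag{4}$$
Fix an optimal plan $n$ for budget $\xi$ and $T'$ rounds. We first show that $n$ contains all committed pulls, with room to spare.

**Lemma 3.4.** The following hold on the clean event.

(a) Suppose arm $a$ is pulled in state $t$, $|u-u_t|\le L^{-1/2}$, and $x$ is feasible for $u$. Then $r(x)\le v(u)-\theta\big(\frac1{3K}-x_a\big)$.

(b) For each state $t$, $n-N_t$ is an optimal plan for budget $\xi-c(N_t)$ and $\tau_t$ rounds. Moreover, $n_a-N_a^\circ\ge\tau^\circ/(4K)$ whenever $N_a^\circ>0$.

(c) The distribution $y^\circ=(n-N^\circ)/\tau^\circ$ lies in $\mathrm{Sol}(u^\circ)$ and satisfies $y^\circ\ge n/(4KT)$. Also $u^\circ\ge b/(8K)$.

*Proof.* (a) The warm-up errors are $O(L^{-1/2})=o(\theta)$. So (1) and (F1) give $v^a(u)\le v(u)-\theta/(3K)$. Now use $r(x)-\theta x_a\le v^a(u)$.

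(b) We prove $n\ge N_t$ by induction. If it holds, then $n-N_t$ is optimal as stated, since a better plan added to $N_t$ would beat $n$. Let $a$ be pulled in state $t$. By (4) and $\tau_t\ge L^3$, part (a) applies to $x=(n-N_t)/\tau_t$. It gives
$$n_a-N_{t,a}\ge\tau_t/(3K)\ge1+\tau^\circ/(4K).$$
This completes the induction. Applied to the last pull of $a$, it also gives the second claim.

(c) The claims about $y^\circ$ follow from (b). Since $\xi\ge B/2$ and $c(n)\le\xi$,
$$u^\circ=c(y^\circ)+\frac{\xi-c(n)}{\tau^\circ}\ge\frac{\xi}{4KT}\ge\frac b{8K}.\qquad\square$$

The next lemma provides the sharper benchmark. Fix an optimal dual $(\omega,\lambda)$ at $u^\circ$.

**Lemma 3.5 (committed pulls are free).** $\ \mathrm{OPT_{DP}}\le\mathbb E[r(N^\circ)+\tau^\circ v(u^\circ)]+O(L^2)$.

*Proof.* Run an arbitrary policy on the same stacks. Let $N$ be its counts, padded with null pulls so that $|N|=T$. Its expected reward is $\mathbb E[r(N)]$, and $S(N)\le B+\mathbf 1$. Let
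$$D=M(N\vee N^\circ)-M(N^\circ),$$
where $\vee$ is the coordinatewise maximum.

Condition on the first two stages of our algorithm. This fixes $\lambda$, and the entries beyond $N^\circ$ remain independent with their original laws. The vector $D$ sums the centered consumptions of those entries as the policy reads them. Hence $\mathbb E[\lambda\cdot D]=0$ by optional stopping. It therefore suffices to prove that, on the clean event,
$$r(N)\le r(N^\circ)+\tau^\circ v(u^\circ)-\lambda\cdot D+O(L^2).\tag{5}$$

*Case 1: $N\ge N^\circ$.* The vector $z=N-N^\circ$ has $|z|=\tau^\circ+O(L^2)$ and $c(z)\le\tau^\circ u^\circ-D+O(L^2)$. Then $r(z)\le\omega|z|+\lambda\cdot c(z)$ gives (5).

*Case 2: otherwise.* Let $t$ be the last state with $N_t\le N$, and let $z=N-N_t$. The arm $a$ pulled in state $t$ has $z_a=0$. We have $\tau_t\le|z|\le\tau_t+O(L^2)$. By (3) and $\tau_t\ge L^3$, we also have $c(z)\le\tau_tu_t+O(\sqrt{L\tau_t})$. Apply Lemma 3.4(a) to $z/|z|$, and then (F1), (4) and Lemma 3.4(b):
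$$r(z)\le r(n-N_t)-\theta\tau_t/(3K)+O(\sqrt{L\tau_t}).$$
Since $0\le (N\vee N^\circ)-N^\circ\le z$, we have $|D|=O(\sqrt{L\tau_t})$. Finally, $\sqrt{L\tau_t}=o(\theta\tau_t)$ and $r(n)=r(N^\circ)+\tau^\circ v(u^\circ)$. So (5) holds again. $\square$

It remains to compare the finish stage with $\tau^\circ v(u^\circ)$. Let
$$\tilde w_s=w_s+c(x_s)-c_s^-(x_s),$$
so that $x_s$ is feasible for the true LP at rate $\tilde w_s$. We separate the loss from the curvature of $v$ and the loss from learning:
$$\Phi_s=v(u^\circ)+\lambda\cdot(\tilde w_s-u^\circ)-v(\tilde w_s),\qquad G_s=v(\tilde w_s)-r(x_s).$$
Off the clean event, set $\Phi_s=G_s=0$.

**Lemma 3.6.** We have $\mathrm{Reg}\le O(L^3)+\mathbb E\sum_s(\Phi_s+G_s)$. On the clean event, $w_s$ and $\tilde w_s$ are within $O(L^{-1/2})$ of $u^\circ$, and
$$\sum_s|\tilde w_s-u^\circ|^2=O(L^3),\qquad \Phi_s=O(|\tilde w_s-u^\circ|),\tag{6}$$
$$G_s=O\Big(\sum_a\mathrm{rad}_s(a)\,(x_s(a)-y_a)_+\Big)\quad\text{for every }y\in\mathrm{Sol}(\tilde w_s).\tag{7}$$

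*Proof.* Assume the clean event and let $e_s=c(x_s)-c_s^-(x_s)$. By (E2) and Jensen's inequality, $\sum_s|e_s|^2=O(L^2)$. Write the numerator in (2) as $(o_s-c(x_s))+e_s$. Using (E2) for the first term and Cauchy–Schwarz for the second,
$$|w_{s+1}-u^\circ|=O\big(L/\sqrt{\tau^\circ-s}\big).$$
Since $\tau^\circ-s\ge L^3$ and all radii are $O(L^{-1/2})$, this proves the claims about $w_s$ and $\tilde w_s$. The bound on $\Phi_s$ follows from (F1).

The update (2) can be rewritten as
$$(\tau^\circ-s+1)w_s-(\tau^\circ-s)w_{s+1}=\tilde w_s+o_s-c(x_s).\tag{8}$$
The right side is at least $o_s$. So the budget left after round $s$ is at least $(\tau^\circ-s)w_{s+1}\ge0$, and no budget is exceeded. Summing (8) gives
$$\sum_s(\tilde w_s-u^\circ)=(\tau^\circ-m)(u^\circ-w_{m+1})-\sum_s(o_s-c(x_s)).$$
The first term is $O(L^3)$. The second has mean zero given the first two stages. Now sum the identity $r(x_s)=v(u^\circ)+\lambda\cdot(\tilde w_s-u^\circ)-\Phi_s-G_s$ over $s$. Together with Lemma 3.5, this gives the regret bound.

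For (7), let $(\omega',\lambda')$ be an optimal dual of the optimistic LP, and let $g(a)=\omega'+\lambda'\cdot c(a)-r(a)$. Optimism gives $g\ge0$. Complementary slackness gives $g(a)=O(\mathrm{rad}_s(a))$ on the support of $x_s$, and also $\lambda'\cdot c(x_s)=\lambda'\cdot\tilde w_s\ge\lambda'\cdot c(y)$. Hence $G_s=r(y)-r(x_s)\le g(x_s)-g(y)$, which implies (7). $\square$

By Cauchy–Schwarz, (6), (7) and (E2),
$$\sum_s(\Phi_s+G_s)=O\big(\sqrt{\tau^\circ L^3}\big).\tag{9}$$
Since $\tau^\circ\le T$, this proves Theorem 3.3(i).

### 3.2 Length of the finish stage: proof of Theorem 3.3(ii, iii)

For the rest of Section 3, assume $\mathrm{Sol}_0(b_0)=\{x^*\}$. The next lemma is proved in Appendix B.

**Lemma 3.7 (localization).** Let $u$ be in a small fixed neighborhood of $b_0$, and let $x$ be feasible for $\mathcal I$ at rate $u$. Then
$$|x-x^*|=O\big(\varepsilon+|u-b_0|+v(u)-r(x)\big).$$

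On the clean event $|\xi/T'-b_0|=O(\varepsilon)$, so
$$|n-Tx^*|=O(\varepsilon T).\tag{10}$$
The final rate $u^\circ$ can be far from $b_0$. Nevertheless, it has only the ties that exist near $b_0$.

**Lemma 3.8.** There is a constant $\delta_1>0$ for which the following holds on the clean event, whenever $|w-u^\circ|\le\delta_1$. If $\mathcal I_0$ is stable, then $\mathrm{Sol}_0(w)$ is a singleton. If $\mathcal I_0$ is weakly fragile, then its elements agree on the reserve arms.

*Proof.* By (10) and Lemma 3.4(c), $y^\circ$ puts weight $\Omega(1)$ on each arm in $\mathrm{supp}(x^*)$. Its slack $(\xi-c(n))/\tau^\circ$ is $\Omega(1)$ on each resource outside $J$. By (F1) and (F2), $y^\circ$ is within $O(\eta+\delta_1)$ of some $y'\in\mathrm{Sol}_0(w)$. For small $\delta_1$ and $\varepsilon_0$, these weights and slacks are positive for $y'$ too.

Hence an optimal dual of $\mathcal I_0$ at $w$ is complementary to $x^*$, and so it is optimal at $b_0$ as well. This dual certifies that
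$$(1-\alpha)x^*+\alpha\,\mathrm{Sol}_0(w)\subseteq\mathrm{Sol}_0\big((1-\alpha)b_0+\alpha w\big)\quad\text{for all }\alpha\in[0,1].$$
Take $\alpha>0$ small and apply Definition 3.1. $\square$

**Lemma 3.9.** On the clean event, $\tau^\circ=O(\varepsilon T)$. If $\mathcal I_0$ is stable, then $\tau^\circ<L^3$.

*Proof.* Since $L^3\le\varepsilon T$, we may suppose $\tau^\circ\ge L^3$. By Lemma 3.4(c), the commit stage then ended because no arm satisfied (1). Choose $a$ with $y_a^\circ\ge1/K$, and let $x$ attain $v^a(u^\circ)$. By (F1),
$$\big(v(u^\circ)-r(x)\big)+\theta x_a=v(u^\circ)-v^a(u^\circ)\le2\theta/(3K).$$
Thus $x$ is $\theta$-optimal at $u^\circ$, and $|x-y^\circ|\ge1/(3K)$.

The vector $N^\circ+\tau^\circ x$ is a plan for budget $\xi$ and $T'$ rounds. Its reward is within $\theta\tau^\circ$ of that of $n=N^\circ+\tau^\circ y^\circ$. Applying Lemma 3.7 to both plans gives $\tau^\circ/(3K)=O(\varepsilon T+\theta\tau^\circ)$. As $\theta=o(1)$, we get $\tau^\circ=O(\varepsilon T)$.

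If $\mathcal I_0$ is stable, then $\mathrm{Sol}_0(u^\circ)$ is a single point by Lemma 3.8. By (F1) and (F2), both $x$ and $y^\circ$ are within $O(\eta+\theta)$ of that point. This contradicts $|x-y^\circ|\ge1/(3K)$. $\square$

Parts (ii) and (iii) follow from Lemma 3.6, Lemma 3.9 and (9).

### 3.3 Sharper estimates: proof of Theorem 3.3(iv)

We bound the two losses in Lemma 3.6 separately. For the learning loss, we use that an optimal solution of a nearby LP is *exactly* optimal for $\mathcal I_0$ at a nearby rate. The proof is in Appendix B.

**Lemma 3.10 (LP-sensitivity).** For each $\kappa'>0$ there is $\delta_2>0$ with the following property. Let $(r',c')$ be within $\delta_2$ of $(r_0,c_0)$, with the null arm unchanged. Let $x$ be optimal for $(r',c')$ at a rate $u$ with $\min_ju_j\ge\kappa'$. Then $x\in\mathrm{Sol}_0\big(u+c_0(x)-c'(x)\big)$.

**Lemma 3.11.** We have $\sum_sG_s=O(\eta\varepsilon T)$. If $\mathcal I_0$ is weakly fragile, then $\sum_sG_s=O(L\varepsilon\sqrt T)$.

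*Proof.* Assume the clean event, and fix $s$ and $y\in\mathrm{Sol}(\tilde w_s)$. Apply Lemma 3.10 to the optimistic LP and to the true LP. This gives $x_s\in\mathrm{Sol}_0(p)$ and $y\in\mathrm{Sol}_0(q)$, where
$$p=\tilde w_s+(c_0-c)(x_s),\qquad q=\tilde w_s+(c_0-c)(y).$$
Let $h$ be the sum of $|x_s(a)-y_a|$ over reserve arms. Then $|p-q|=O(\varepsilon+\eta h)$, so
$$G_s\le v_0(q)-v_0(p)+2\eta=O(\eta).$$
The first claim follows from Lemma 3.9.

Now let $\mathcal I_0$ be weakly fragile. By (F1) and (F2), $y$ is within $O(|p-q|)$ of $\mathrm{Sol}_0(p)$. Since $|p-u^\circ|=O(\eta+L^{-1/2})$, Lemma 3.8 shows that all elements of this set agree with $x_s$ on reserve arms. Hence $h=O(\varepsilon+\eta h)$, and so $h=O(\varepsilon)$.

We substitute this into (7). By (10) and Lemma 3.9, each arm in $\mathrm{supp}(x^*)$ was pulled $\Omega(T)$ times in the commit stage. These arms contribute $O(\tau^\circ\sqrt{L/T})$ in total. For a reserve arm, $(x_s(a)-y_a)_+\le\min\{h,x_s(a)\}=O(\sqrt{\varepsilon\,x_s(a)})$. By Cauchy–Schwarz and (E2), reserve arms contribute $O(L\sqrt{\varepsilon\tau^\circ})$. Both terms are $O(L\varepsilon\sqrt T)$. $\square$

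The curvature loss is small for a different reason: the noise accumulated in the commit stage usually moves $\xi$ away from the kinks of the LP value.

**Lemma 3.12.** If $\mathcal I$ is noisy, then $\mathbb E\sum_s\Phi_s=O(L^4\varepsilon\sqrt T)$.

*Proof.* Let $V(z)=T'v(z/T')$. This is the minimum of $O(1)$ affine functions, one for each vertex of the dual polyhedron. By Lemma 3.7, resources outside $J$ have slack when $z/T'$ is near $b_0$. In that region only vertices whose $\lambda$ is supported on $J$ matter. Distinct vertices have distinct $\lambda$, so any two of the corresponding functions agree on a hyperplane. Call these hyperplanes *kinks*.

*Step 1: distance to the kinks.* Define deterministic counts $n_a^-=\lfloor Tx_a^*-C_1\varepsilon T\rfloor$ on $\mathrm{supp}(x^*)$, and $n_a^-=0$ elsewhere. By (10) and Lemma 3.9, we can choose the constant $C_1$ so that $n^-\le N^\circ$ on the clean event. Then $|N^\circ-n^-|=O(\varepsilon T)$. For small $\varepsilon_0$ we also have $n^-\ge Tx^*/2$.

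Let $\xi^-=B-M(n^-)$, and let $Z$ be its distance to the nearest kink, capped at $\sqrt T$. Along the normal of a kink, $M(n^-)$ is a sum of independent bounded variables. Its variance is $\Omega(T)$ because $\mathcal I$ is noisy. The Berry–Esseen theorem gives $\Pr[Z\le z]=O((z+1)/\sqrt T)$, and therefore
$$\mathbb E\big[1/\max\{Z,1\}\big]=O(L/\sqrt T).$$
It remains to show that, on the clean event,
$$\sum_s\Phi_s=O\big(L^3\varepsilon T/\max\{Z,1\}\big).\tag{11}$$
By (3), $|\xi-\xi^-|=O(\sqrt{L\varepsilon T})$. If $Z\le1+2|\xi-\xi^-|$, then (11) follows from (9) and Lemma 3.9. Otherwise $V$ is affine, with some slope $\mu$, on the ball of radius $Z/2$ around $\xi$.

*Step 2: transfer to the finish stage.* For $|h|\le Z/2$, let $n(h)$ be an optimal plan for budget $\xi+h$ and $T'$ rounds. By Lemma 3.7, $|n(h)-n|\le C_2\varepsilon T$. Take the constant $C_2$ large enough that
$$\alpha:=\tau^\circ/(4KC_2\varepsilon T)\le1.$$
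By Lemma 3.4(b), $n+\alpha(n(h)-n)\ge N^\circ$. Subtracting $N^\circ$ gives a plan for budget $\tau^\circ u^\circ+\alpha h$ and $\tau^\circ$ rounds. Hence
$$v(u^\circ+\alpha h/\tau^\circ)\ge v(u^\circ)+\mu\cdot\alpha h/\tau^\circ .$$
A concave function that dominates an affine function on a ball, and equals it at the center, equals it on the whole ball. So $v$ is affine within distance $\gamma=Z/(8KC_2\varepsilon T)$ of $u^\circ$.

Thus $\Phi_s=0$ when $|\tilde w_s-u^\circ|\le\gamma$. With (6), this gives $\Phi_s=O(|\tilde w_s-u^\circ|^2/\gamma)$ for every $s$. Summing over $s$ yields (11). $\square$

Lemmas 3.6, 3.11 and 3.12 prove Theorem 3.3(iv).

## 4 Lower bounds

We use two instances that differ only in the reward of one arm, and a standard change of measure [2]. The rates to be proved can be far below $\sqrt T$, so we also need an accurate estimate of $\mathrm{OPT_{DP}}$. For stable instances the lower bound in Theorem 3.2 is trivial.

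**Theorem 4.1.** Suppose $\mathcal I_0$ satisfies Assumption 2.1 and is not stable. There are two noisy $(\varepsilon,\eta)$-perturbations $\mathcal I_+,\mathcal I_-$ such that every algorithm has regret $\Omega(\rho)-O(L)$ on one of them.

**Problem instances.** Write the LP of $\mathcal I_0$ in standard form. It has a column $(1,c_0(a))$ for each arm and a slack column $(0,e_j)$ for each resource. For a given dual, an arm column is *tight* if $\omega+\lambda\cdot c_0(a)=r_0(a)$, and a slack column is tight if $\lambda_j=0$.

There is a dual vertex $(\omega,\lambda)$, optimal at $b_0$, whose tight columns have a linear dependence $h$ with $h_a\ne0$ for some non-null arm $a$. In the tied case, take any optimal vertex and the difference of two optimal solutions. In the fragile case, take ties at rates converging to $b_0$, and pass to a subsequence with a common optimal vertex. In the strongly fragile case we choose $a$ to be a reserve arm.

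Let $z^*$ be an optimal standard-form solution at $b_0$. In the tied case, take the midpoint of the two solutions above. Let $\bar z$ be uniform on the tight arms, with weight $1$ on each tight slack column. Set
$$z^\circ=(1-\varepsilon/2)z^*+(\varepsilon/2)\bar z,$$
and let $u$ be the rate for which $z^\circ$ satisfies the standard-form constraints. Each coordinate of $u$ is within $\varepsilon$ of $b_0$. Both $z^\circ$ and $(\omega,\lambda)$ are optimal at $u$.

Let $[p^-,p^+]$ be the range of $x_a$ over $\mathrm{Sol}_0(u)$, with midpoint $p$ and length $W$. Every tight column has weight $\Omega(\varepsilon)$ in $z^\circ$, so moving along $h$ shows that $W=\Omega(\varepsilon)$. In the tied case it shows that $W=\Omega(1)$. In the strongly fragile case, $p^+=O(\varepsilon)$ by Lemma 3.7.

The instances $\mathcal I_\pm$ have budget $uT$ and the consumption distributions of $\mathcal I_0$, so they are noisy. Rewards are Bernoulli and independent of consumption. Their means are given by $r_0$, except that arm $a$ has mean $r_0(a)\pm\Delta$. For a small constant $\beta>0$, we take
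$$\Delta=\begin{cases}\beta\min\{\eta,(\varepsilon T)^{-1/2}\}&\text{in the strongly fragile case},\\ \beta/\sqrt T&\text{otherwise}.\end{cases}$$
In all cases $\Delta=o(1)$, and
$$\Delta WT=\Omega(\rho),\qquad \Delta^2pT=O(\beta^2),\qquad \sqrt{TL}=o(WT).\tag{12}$$

**Claim 4.2.** $\ \mathrm{OPT_{DP}}(\mathcal I_\pm)\ge Tv_0(u)\pm\Delta Tp^\pm-0.02\,\Delta WT-O(L)$.

*Proof.* Let $z^\pm$ be a standard-form solution that is optimal for $\mathcal I_0$ at $u$ and has weight $p^\pm$ on $a$. Let $z=0.99z^\pm+0.01z^\circ$. Since $(\omega,\lambda)$ is a vertex, the matrix $A$ of tight columns has a right inverse $A^\dagger$.

The policy keeps a vector $y$ such that $Ay$ lists the remaining time and budgets. Initially $y=Tz$. While the largest entry of $y$ is at least $C_3L$, the policy executes that column once and subtracts $1$ from the entry. To execute a slack column, it writes off one unit of the resource. To execute an arm $a'$, it pulls the arm, observes its consumption $o$, and also subtracts $A^\dagger(0,o-c_0(a'))$ from $y$.

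Under (E1), $y$ stays nonnegative, so no budget is exceeded. Indeed, an entry that has never been executed is at least $\Omega(\varepsilon T)-O(\sqrt{TL})>0$. Consider any other entry, and let $Y\ge C_3L$ be its value when it was last executed. It was the largest entry then, so at most $KY$ rounds remained. By (3), it is now at least $Y-1-O(\sqrt{LY})$, which is positive for a large constant $C_3$.

Let $N$ count the executed pulls. All of them are tight, so
$$\mathbb E[r_0(N)]=\mathbb E[\omega|N|+\lambda\cdot S(N)].$$
Under (E1) the policy ends with $|y|=O(L)$, and it writes off only resources of price zero. So this expectation is at least $Tv_0(u)-O(L)$. Also $N_a=Tz_a+O(\sqrt{TL})$ under (E1). The expected reward on $\mathcal I_\pm$ is $\mathbb E[r_0(N)\pm\Delta N_a]$, and the claim follows from (12). $\square$

**Main derivation.** Fix any algorithm, and let $N$ be its counts, padded with null pulls. Let $g(a')=\omega+\lambda\cdot c_0(a')-r_0(a')\ge0$, and
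$$F=g(N)+\lambda\cdot(uT+\mathbf 1-S(N))\ge0 .$$
On either instance, $\mathbb E[r_0(N)]=Tv_0(u)-\mathbb E[F]+O(1)$.

Under (E1), we have $Tv_0(u)-r_0(N)\le F+O(\sqrt{TL})$ and $c_0(N)\le uT+O(\sqrt{TL})$. By (F2), $N_a$ is then within $O(F+\sqrt{TL})$ of the interval $[Tp^-,Tp^+]$. Since $\Delta=o(1)$ and $F\ge0$, it follows from (12) that
$$\Delta N_a-F\le\Delta Tp^++\Delta WT\big(0.01-\tfrac12\mathbf 1\{N_a\le Tp\}\big).$$
Take expectations on $\mathcal I_+$ and use Claim 4.2. Together with the symmetric argument on $\mathcal I_-$, this gives
$$\mathrm{Reg}(\mathcal I_+)\ge\Delta WT\big(\tfrac12{\Pr}_+[N_a\le Tp]-0.03\big)-O(L),$$
$$\mathrm{Reg}(\mathcal I_-)\ge\Delta WT\big(\tfrac12{\Pr}_-[N_a>Tp]-0.03\big)-O(L).$$

The event $\{N_a>Tp\}$ depends on the rewards of arm $a$ only through the first $\lfloor Tp\rfloor$ of them. The KL-divergence between their two laws is $O(\Delta^2pT)$, which is at most $1/2$ for small $\beta$. By Pinsker's inequality, one of the two probabilities above is at least $1/4$. Theorem 4.1 now follows from (12). This completes the proof of Theorem 3.2. $\square$

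## 5 Discussion: significance and novelty

The local difficulty of BwK is governed by ties. Degeneracy, mixed optima and many resources are all compatible with polylogarithmic regret. A tie at a nearby budget leaves about $\varepsilon T$ pulls undecided. If it involves only heavily used arms, their samples resolve it to accuracy $T^{-1/2}$. If it involves a reserve arm, it must be resolved from the undecided pulls themselves. This explains the two intermediate rates, which have no counterpart in stochastic bandits.

The type of an instance can be found by a finite test. By the construction in Section 4, an instance with a unique optimum is fragile exactly when some optimal dual vertex has linearly dependent tight columns. It is strongly fragile exactly when such a dependence involves a reserve arm.

The main technical steps are Lemmas 3.5 and 3.12. Together they let us compete with the optimal dynamic policy without computing or describing it. Lemma 3.5 holds on every instance with linear budgets.

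The classification has three limitations.

- It ignores logarithmic factors. On non-degenerate instances our bound is $O(\log^3T)$, compared with $O(\log T)$ in [7, 11, 12].
- It is asymptotic, for linear budgets. The horizon at which the estimates take effect can be exponential in $K$ and in the condition numbers of the base LP.
- The noise condition is used in Lemma 3.12, and hence in the upper bounds $\varepsilon\sqrt T$ and $\eta\varepsilon T$. All other bounds hold without it. We do not know whether Theorem 3.2 does.

## Appendix A: Examples of the four types

In each example all outcomes are independent Bernoulli variables, and Assumption 2.1 holds.

With one resource, consider three arms whose mean (reward, consumption) pairs are $(0.6,0.5)$, $(0.7,0.7)$ and $(0.8,0.9)$. They lie on the line $r=0.35+c/2$, and the null arm lies below it.

- *Stable.* Keep the first two arms and take $b_0=0.5$. The LP is degenerate, but its optimum is unique at all nearby rates.
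- *Strongly fragile.* Keep all three arms and take $b_0=0.5$. The unique optimum is the first arm. Any extra budget can be spent equally well on either of the other two.
- *Tied.* Keep all three arms and take $b_0=0.6$.

For a *weakly fragile* instance, take two resources with $b_0=(1/4,1/4)$ and two arms of mean reward $1/2$. Arm $i$ consumes only resource $i$, with mean $1/2$. The unique optimum is $(1/2,1/2)$, so there are no reserve arms. Raising both budgets creates a segment of optima.

## Appendix B: LP sensitivity

**Proof of Lemma 3.7.** Let $D=|x-x^*|$. The distribution $x$ puts weight at most $D$ on reserve arms. So $r(x)$ and $c(x)$ differ from $r_0(x)$ and $c_0(x)$ by $O(\varepsilon+\eta D)$. Mixing $x^*$ with the null arm shows that $v(u)\ge v_0(b_0)-O(\varepsilon+|u-b_0|)$. Now (F2), applied at rate $b_0$, gives
$$D=O\big(\varepsilon+|u-b_0|+v(u)-r(x)+\eta D\big).$$
For small $\varepsilon_0$, the last term can be absorbed into the left side. $\square$

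**Proof of Lemma 3.10.** The *pattern* of $x$ consists of its support and the set of resources with positive slack $u_j-c'_j(x)$. Call a pattern *good* if some dual of $\mathcal I_0$ is tight on its arms and has $\lambda_j=0$ on its resources. If the pattern of $x$ is good, complementary slackness gives the conclusion.

Suppose no $\delta_2$ works. There are finitely many patterns, so a single pattern that is not good occurs along a sequence $(r',c')\to(r_0,c_0)$. The corresponding optimal duals are bounded, because all rates are at least $\kappa'$. Any limit point of these duals shows that the pattern is good, a contradiction. $\square$
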